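# A Dimension Threshold for Multi-Fidelity Policy Learning with Correlated Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-fidelity policy gradient methods pair each expensive target episode with a simulated episode driven by the same action noise, and they rate the simulator by a scalar correlation $\rho$. For policy evaluation, correlated returns reduce variance by the classical factor $1-\rho^2$. We determine the corresponding worst-case factors for gradient estimation and for learning. We assume bounded returns, a policy with $d$ parameters and a bounded Lipschitz score, a known simulator that is free to use, and absolute return correlation at least $\rho$ under every policy.

From $n\ge 2/(1-\rho^2)$ target episodes, the minimax squared error of the policy gradient is $\Theta\big(\min\{1,\sqrt{d(1-\rho^2)}\}/n\big)$, and an unbiased estimator attains it. For small $\varepsilon\le 1-\rho^2$ and $d\gtrsim\log(1/\varepsilon)$, finding an $\varepsilon$-stationary policy whose value is at most $\varepsilon$ below the initial value takes $\min\{1,d(1-\rho^2)\}\,\varepsilon^{-3}$ target episodes, up to logarithmic factors. Both problems therefore have a threshold at $1-\rho^2\approx1/d$. The near-optimal learner uses a number of simulator calls exponential in $d$. A variant with polynomially many calls gains the fourth root of the optimal factor. Finally, we show that correlation between REINFORCE surrogate losses, however close to one, does not improve these worst-case rates beyond logarithmic factors.

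## 1 Introduction

In many applications of reinforcement learning (RL), an episode on the target system is costly, while an episode in an inaccurate simulator is nearly free. A practitioner then needs to know how much target data the simulator can replace.

Liu et al. (2026a) proposed an answer based on correlation. Their multi-fidelity policy gradient (MFPG) method runs the target and the simulator from the same initial state with the same action noise, and uses the simulated episode as a control variate. If a scalar statistic of the two episodes has correlation $\rho$, its variance falls by the factor $1-\rho^2$. Their convergence analysis carries this factor over to policy learning.

Learning, however, is driven by a $d$-dimensional gradient, and the correlation concerns a single number. We ask what the best possible algorithm can obtain from scalar correlation.

More specifically, suppose that paired *returns* have absolute correlation at least $\rho$ under every policy, that returns are bounded, and that the score is bounded and Lipschitz. Only target episodes are charged. We obtain the following minimax rates.

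| Task | Without correlation | Factor gained | Range |
|---|---|---|---|
| Estimate the value | squared error $1/n$ | $1-\rho^2$ (classical) | $n\ge2/(1-\rho^2)$ |
| Estimate the gradient | squared error $1/n$ | $\min\{1,\sqrt{d(1-\rho^2)}\}$ | $n\ge2/(1-\rho^2)$ |
| Find an $\varepsilon$-stationary policy, losing at most $\varepsilon$ in value | $\varepsilon^{-3}$ episodes | $\min\{1,d(1-\rho^2)\}$ | small $\varepsilon\le1-\rho^2$, $d\gtrsim\log(1/\varepsilon)$ |

The first two rows are tight up to absolute constants, and the third up to powers of $\log(1/\varepsilon)$. The lower bounds hold at horizon two, for learners that know the simulator completely and may take arbitrary actions in the target.

Thus a simulator that makes evaluation a hundred times cheaper need not help to train a policy with many more than a hundred parameters. On the other hand, once $d(1-\rho^2)\ll1$, return correlation alone does accelerate learning, with no assumption that the two dynamics are close. In that regime learning gains more than gradient estimation does.

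Our upper bounds use the simulator differently from MFPG. We infer the action noise with which a *nearby* policy would have produced an observed target episode, and we run the simulator on that noise. One batch of target data then gives control variates throughout a ball of policies.

We also examine the hypothesis of Liu et al. (2026a) as they state it, which concerns surrogate losses. It can hold with $\rho$ arbitrarily close to one for a simulator that carries no information about the target. This is why we work with returns.

## 2 Related Work

We discuss three lines of work: (i) multi-fidelity control variates, (ii) the sample complexity of policy optimization, and (iii) the sources of our techniques.

**Multi-fidelity control variates.** Khairy and Balaprakash (2024) use correlated returns to estimate tabular action values. Liu et al. (2026a) introduce the shared-noise coupling studied here. Their stated bound corresponds to $O((1-\rho^2)\varepsilon^{-4}+\varepsilon^{-2})$ target episodes. Liu et al. (2026b) extend the method to PPO and explicitly target the variance of a scalar surrogate. Hemo et al. (2026) analyze temporal-difference gradients through gradient covariances, and tune their coefficient on scalar losses. Doubly robust policy gradients (Huang and Jiang, 2020; Kallus and Uehara, 2020) use approximations of value functions and their derivatives. Chayti and Karimireddy (2022) optimize with an auxiliary objective whose Hessian is close to that of the target. We know of no earlier minimax result for gradients or learning under scalar correlation.

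**Sample complexity of policy optimization.** Recursive variance reduction (Fang et al., 2018) finds stationary policies with $O(\varepsilon^{-3})$ episodes (Shen et al., 2019; Paczolay et al., 2026). Matching lower bounds are known for stochastic gradient oracles (Arjevani et al., 2023) and for a model of policy optimization that hides states and actions (Paczolay et al., 2026). They do not cover a learner that sees trajectories and reuses them at other policies, as ours does. Our lower bound covers such learners, at the price of requiring that the output not lose value.

**Techniques.** Inferring noise and re-simulating is the counterfactual procedure of Buesing et al. (2019) and Oberst and Sontag (2019). We apply it only to the policy's own noise, so no correct model of the target is needed. Our value estimator has the doubly robust form of Dudík et al. (2011). Our gradient estimator uses spherical smoothing (Flaxman et al., 2005). A factor $d$ between value and gradient information is familiar in derivative-free optimization (Duchi et al., 2015). The learning lower bound combines a chain of hidden directions, in the spirit of Carmon et al. (2020), with the coset coding of Ozarow and Wyner (1984).

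## 3 Preliminaries

**Modeling the two environments.** The target $\mathcal M^h$ and the simulator $\mathcal M^l$ are Markov decision processes with the same horizon $T$, initial distribution, and standard Borel state and action spaces. The policy $\pi_\theta$, $\theta\in\mathbb R^d$, has a positive density. It is implemented by a measurable map $a=\Phi_\theta(s,\omega)$, where $\omega$ has a fixed law $\nu$.

A *coupled pair* of episodes shares its initial state and its i.i.d. action noise $\omega_0,\dots,\omega_{T-1}$. Transition and reward randomness is independent across the two environments. We write $R^h,R^l$ for the two returns, $\mathbb E_\theta$ for expectation over a coupled pair, and $J(\theta)=\mathbb E_\theta R^h$.

**Assumption 1 (Bounded Returns).** Returns in both environments lie in $[0,1]$.

**Assumption 2 (Bounded Lipschitz Score).** For all $(s,a)$, the map $\theta\mapsto\nabla\log\pi_\theta(a\mid s)$ has norm at most $1/T$ and is $(1/T)$-Lipschitz.

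**Assumption 3 (Correlated Returns).** For a given $\rho\in[0,1)$ and every $\theta$, we have $|\mathrm{Corr}_\theta(R^h,R^l)|\ge\rho$.

Assumptions 1 and 2 are Assumptions 1–4 of Liu et al. (2026a), after normalizing rewards and rescaling parameters. A correlation is taken to be zero when a variance vanishes, so $\rho=0$ imposes nothing. Throughout,
$$\kappa:=\sqrt{1-\rho^2},$$
and $c,C$ denote positive absolute constants that may change from line to line.

**Access model.** The learner knows $\rho$, the policy class with its implementation, and $\mathcal M^l$. It may choose target actions adaptively in any way, and it observes all states and rewards. Its cost is the number of target episodes. Our algorithms use the simulator only to run episodes from a given initial state and to obtain the exact mean $\mu^l(\theta)$ and standard deviation $\sigma^l(\theta)$ of its return. Minimax statements refer to the worst case over all instances that satisfy Assumptions 1–3 with the given $d$ and $\rho$.

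**Learning objective.** Given $\theta_{\rm init}$, we call $\theta$ an *$\varepsilon$-solution* if
$$\|\nabla J(\theta)\|\le\varepsilon\qquad\text{and}\qquad J(\theta)\ge J(\theta_{\rm init})-\varepsilon .$$
The second condition excludes jumping to a plateau of poor policies. Let $N(\varepsilon,\rho,d)$ be the smallest episode budget with which some learner returns an $\varepsilon$-solution with probability at least $2/3$ on every instance.

## 4 Multi-Fidelity Estimation by Replay

**Reweighting.** Let $\tau$ be a target episode collected with $\pi_{\theta_0}$, with return $R(\tau)$. Define
$$w_\tau(\theta)=\prod_{t<T}\frac{\pi_\theta(a_t\mid s_t)}{\pi_{\theta_0}(a_t\mid s_t)},\qquad Y_\tau(\theta)=R(\tau)\,w_\tau(\theta).$$
The gradient of $\log w_\tau$ has norm at most $1$ and is $1$-Lipschitz. Hence, on the closed unit ball around $\theta_0$,
$$w_\tau\le e,\quad \|\nabla Y_\tau\|\le3,\quad \nabla Y_\tau\text{ is 6-Lipschitz},\quad \mathbb EY_\tau=J,\quad\mathbb E\nabla Y_\tau=\nabla J.\tag{1}$$
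The vector $\nabla Y_\tau(\theta_0)$ is the REINFORCE estimator (Williams, 1992) and has norm at most $1$. Since $\theta_0$ is arbitrary, $J$ is $1$-Lipschitz and $\nabla J$ is $6$-Lipschitz on $\mathbb R^d$.

**Replaying an episode at another policy.** To *replay* $\tau$ at $\theta$, draw each $\omega_t$ independently from $\nu$ conditioned on $\Phi_\theta(s_t,\omega_t)=a_t$. For a location–scale policy, this just solves for $\omega_t$. Then run $\pi_\theta$ in the simulator from $s_0$ with this noise.

Let $U_\tau(\theta)$ be the resulting return, standardized as $(R^l-\mu^l(\theta))/\sigma^l(\theta)$, or $0$ if $\sigma^l(\theta)=0$. Let $U$ denote the same standardized return in a coupled pair.

**Lemma 1 (Replay reproduces the coupling).** *For every $\theta$ and every $\varphi$ for which the right side is integrable,*
$$\mathbb E\big[w_\tau(\theta)\,\varphi(R(\tau),U_\tau(\theta))\big]=\mathbb E_\theta\,\varphi(R^h,U).$$

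**Estimating values.** Collect $2n$ target episodes with $\pi_{\theta_0}$ and replay each at $\theta$. Write $w_i,R_i,U_i$ for the resulting quantities, and set
$$J_0=\frac1n\sum_{i\le n}w_iR_i,\qquad \hat b=\frac1n\sum_{i\le n}w_iR_iU_i,\qquad \hat J(\theta)=J_0+\frac1n\sum_{i>n}w_i\,(R_i-J_0-\hat bU_i).\tag{2}$$

**Lemma 2 (One batch serves a ball of policies).** *Let $\|\theta-\theta_0\|\le1$. Under Assumptions 1–2, $\hat J(\theta)$ is unbiased. Under Assumptions 1–3,*
$$\mathbb E\big(\hat J(\theta)-J(\theta)\big)^2\le\frac{15}{n}\Big(\kappa^2+\frac1n\Big).$$

Both lemmas are proved in Appendix A.

**Estimating gradients.** If $d\kappa^2\ge1$, we average the REINFORCE estimator. Otherwise, set $\eta=(d\kappa^2)^{1/4}$ and $M=\lceil nd/\kappa^2\rceil$. Independently draw $v_1,\dots,v_M$ uniformly from the unit sphere and $y_1,\dots,y_n$ uniformly from the unit ball. Define
$$\hat G=\frac{d}{\eta M}\sum_{k\le M}\hat J(\theta_0+\eta v_k)\,v_k+\frac1n\sum_{i\le n}\big[\nabla Y_{\tau_i}(\theta_0)-\nabla Y_{\tau_i}(\theta_0+\eta y_i)\big].\tag{3}$$
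All values $\hat J$ use the same $2n$ target episodes, with fresh replays. The first sum estimates a smoothed gradient. The second removes the smoothing bias exactly, and its terms have size $O(\eta)$.

**Learning by replay search.** The near-optimal learner compares values while it travels, and estimates gradients only at the end.

> **Algorithm 1 (Replay search).** Set $\zeta=\varepsilon/100$, $n=\lceil120\kappa^2/\zeta^2+11/\zeta\rceil$, $k=\lceil Cd\log(1/\varepsilon)\rceil$, and $\theta=\theta_{\rm init}$.
>
> 1. Let $\mathcal N\ni\theta$ be a $\zeta$-net of the unit ball around $\theta$, with at most $(3/\zeta)^d$ points. Collect $k$ batches of $2n$ target episodes with $\pi_\theta$. For each $\theta'\in\mathcal N$, let $\tilde J(\theta')$ be the median of the $k$ estimates (2).
> 2. If $\max_{\mathcal N}\tilde J\ge\tilde J(\theta)+3\zeta$, move $\theta$ to a maximizer and return to step 1. Step 1 is run at most $\lfloor1/\zeta\rfloor+1$ times.
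> 3. Otherwise, collect $\lceil k/\zeta^2\rceil$ more episodes with $\pi_\theta$, and let $\tilde g(\theta')$ be the average of their $\nabla Y_\tau(\theta')$. Return any $\theta'\in\mathcal N$ with $\|\tilde g(\theta')\|\le31\zeta$ and $\tilde J(\theta')\ge\tilde J(\theta)-3\zeta$.

## 5 Theoretical Analysis of Return Correlation

**Theorem 1 (Estimation).** *Under Assumptions 1–3, for all $d\ge1$ and $n\ge2/\kappa^2$, the minimax mean squared errors at a given $\theta_0$ from $n$ target episodes are*
$$\Theta\Big(\frac{1-\rho^2}{n}\Big)\ \text{ for }J(\theta_0),\qquad \Theta\Big(\frac{\min\{1,\sqrt{d(1-\rho^2)}\}}{n}\Big)\ \text{ for }\nabla J(\theta_0).$$
*The constants are absolute. The estimators of Section 4 attain both rates, and they remain unbiased when Assumption 3 fails.*

**Theorem 2 (Learning).** *There are absolute constants $c,C,\varepsilon_0>0$ such that, under Assumptions 1–3 and for $0<\varepsilon\le\min\{\varepsilon_0,1-\rho^2\}$,*
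$$\frac{c}{\log^6(1/\varepsilon)}\cdot\frac{\min\{1,d(1-\rho^2)\}}{\varepsilon^3}\ \le\ N(\varepsilon,\rho,d)\ \le\ C\log(1/\varepsilon)\cdot\frac{\min\{1,d(1-\rho^2)\}}{\varepsilon^3}.$$
*The upper bound holds for all $d\ge1$. The lower bound holds for $d\ge C\log(1/\varepsilon)$, even when $T=2$ and the two environments differ only in their transitions.*

**Proof Sketch.** The two sums in (3) have variances of order $d\kappa^2/(n\eta^2)$ and $\eta^2/n$. Balancing them gives the square root in Theorem 1. For the lower bound, we hide a small linear term in a ball of radius $\eta$.

Algorithm 1 gains $\Omega(\varepsilon)$ per round, so it runs for $O(1/\varepsilon)$ rounds. Evaluating a whole net costs only about $d$ times as many target episodes as evaluating one policy, namely about $d\kappa^2/\varepsilon^2$.

For the lower bound of Theorem 2, we build a rising corridor with about $1/\varepsilon$ locks. Presenting the password of one lock yields a noisy hint about the key to the next. The noise is spread over $\Theta(d)$ coordinates, so only an $O(1/d)$ share of its variance reaches the return of any one policy. Coding keeps the next password hidden until about $\min\{1,d\kappa^2\}/\varepsilon^2$ hints have been collected. Complete proofs are in Appendices B–D.

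Algorithm 1 replays exponentially many policies. The same threshold can be reached with polynomially many, with a smaller gain beyond it.

**Theorem 3 (Polynomial Simulation Budget).** *Under Assumptions 1–3 and for $0<\varepsilon\le\min\{\varepsilon_0,1-\rho^2\}$, an $\varepsilon$-solution can be found with probability at least $2/3$ from*
$$C\min\{1,d(1-\rho^2)\}^{1/4}\,\varepsilon^{-3}\log(1/\varepsilon)$$
*target episodes, using $\mathrm{poly}(d,1/\varepsilon)$ replays and evaluations of $\mu^l,\sigma^l$.*

Finally, Assumption 6 of Liu et al. (2026a) concerns the surrogate $X=\frac1T\sum_tG_t\log\pi_\theta(a_t\mid s_t)$, where $G_t$ is the reward-to-go.

**Proposition 1 (Surrogate Correlation).** *Fix any $\rho<1$. Keep Assumptions 1–2, and replace Assumption 3 by $\mathrm{Corr}_\theta(X^h,X^l)\ge\rho$ for all $\theta$. Then the lower bounds that Theorems 1 and 2 give for zero return correlation still hold, up to absolute constants.*

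In the gradient instance used to prove this (Appendix E), $\nabla X^l$ vanishes identically. MFPG then coincides with REINFORCE for every coefficient. The proof of Theorem 1 in Liu et al. (2026a) applies the scalar factor $1-\rho^2$ to the variance of the gradient, and this instance shows that the step needs a further hypothesis. Their scalar variance lemma and their experimental findings are unaffected.

## 6 Conclusions

Under Assumptions 1–3 and in the stated ranges, one correlation coefficient buys three different worst-case savings: $1-\rho^2$ for evaluation, $\min\{1,\sqrt{d(1-\rho^2)}\}$ for gradient estimation, and, up to logarithms, $\min\{1,d(1-\rho^2)\}$ for learning. For policies with $d\ll1/(1-\rho^2)$ parameters, replay turns correlated returns into faster learning. For much larger policies, a guarantee of faster learning must rest on more than the correlation of returns.

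**Limitations & future work.** First, the results are worst-case. They do not rule out larger gains on particular tasks, or under stronger hypotheses such as correlation of the gradients themselves. Second, we assume correlation at every policy and exact simulator moments, and we do not optimize the dependence on the horizon. Third, we do not know whether the rate of Theorem 2 is attainable with polynomially many simulator calls. Finally, our learning lower bound uses both $d\gtrsim\log(1/\varepsilon)$ and the requirement that the output not lose value.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Programming*, 2023.
- L. Buesing et al. Woulda, coulda, shoulda: Counterfactually-guided policy search. *ICLR*, 2019.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Programming*, 2020.
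- E. M. Chayti, S. P. Karimireddy. Optimization with access to auxiliary information. arXiv:2206.00395, 2022.
- J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Trans. Inf. Theory*, 2015.
- M. Dudík, J. Langford, L. Li. Doubly robust policy evaluation and learning. *ICML*, 2011.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. *SODA*, 2005.
- O. Hemo, I. Sefi, M. Mutti, A. Tamar, K. Y. Levy. Simulation-aided reinforcement learning with control variates. arXiv:2611.12643, 2026.
- J. Huang, N. Jiang. From importance sampling to doubly robust policy gradient. *ICML*, 2020.
- N. Kallus, M. Uehara. Statistically efficient off-policy policy gradients. *ICML*, 2020.
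- S. Khairy, P. Balaprakash. Multi-fidelity reinforcement learning with control variates. *Neurocomputing*, 2024.
- X. Liu, C. Neary, K. Gupta, W. Suttle, C. Ellis, U. Topcu, D. Fridovich-Keil. A multi-fidelity control variate approach for policy gradient estimation. *TMLR*, 2026a. arXiv:2503.05696.
- X. Liu, R. Zhao, A. Chaudhuri, C. Neary, U. Topcu, D. Fridovich-Keil. Multi-fidelity policy gradients stabilize data-scarce reinforcement learning. arXiv:2610.02505, 2026b.
- M. Oberst, D. Sontag. Counterfactual off-policy evaluation with Gumbel-max structural causal models. *ICML*, 2019.
- L. Ozarow, A. Wyner. Wire-tap channel II. *AT&T Bell Labs Tech. J.*, 1984.
- G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165, 2026.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
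- Z. Shen, A. Ribeiro, H. Hassani, H. Qian, C. Mi. Hessian aided policy gradient. *ICML*, 2019.
- R. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** In a coupled pair at $\theta$, the law of $(\omega_t,a_t)$ given the target's past disintegrates as
$$\nu(d\omega_t)\,\delta_{\Phi_\theta(s_t,\omega_t)}(da_t)=\pi_\theta(da_t\mid s_t)\,\nu_\theta(d\omega_t\mid s_t,a_t).$$
Target transitions and rewards depend on $\omega_t$ only through $a_t$. Given the whole target episode, the $\omega_t$ are therefore independent with laws $\nu_\theta(\cdot\mid s_t,a_t)$.

The simulated episode depends on the target episode only through $s_0$ and the $\omega_t$. So replay samples exactly from the conditional law of $U$ given the target episode. Multiplying by $w_\tau(\theta)$ changes the law of the target episode from that under $\theta_0$ to that under $\theta$. ∎

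**Proof of Lemma 2.** Condition on the first $n$ episodes and their replays. By Lemma 1, each term of the last sum in (2) has mean $J(\theta)-J_0$. Hence $\hat J(\theta)$ is conditionally unbiased.

Let $b=\mathbb E_\theta[R^hU]$. The variables $R^h-J-bU$, $1$ and $U$ are orthogonal under $\mathbb E_\theta$, and the first has second moment at most $\kappa^2$. Using $w\le e$ and Lemma 1, the conditional second moment of each term is at most
$$e\,\mathbb E_\theta(R^h-J_0-\hat bU)^2\le e\big[\kappa^2+(J_0-J)^2+(\hat b-b)^2\big].$$
Both $J_0$ and $\hat b$ are unbiased averages of $n$ independent terms with second moment at most $e$. The mean squared error is thus at most $e(\kappa^2+2e/n)/n$, and $2e^2<15$. ∎

## Appendix B: Proofs of the Upper Bounds

We use the following inequality (Pinelis, 1994, Theorem 3.5). If a martingale $(S_k)$ in $\mathbb R^d$ starts at $0$ and its $i$-th increment has norm at most $c_i$, then
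$$\mathbb P\big(\max_k\|S_k\|\ge r\big)\le2\exp\Big(-\frac{r^2}{2\sum_ic_i^2}\Big).\tag{4}$$

### B.1 Theorem 1

Discard at most one episode and write the sample size as $2n$. Then $1/n\le2\kappa^2$, so Lemma 2 gives squared error at most $45\kappa^2/n$ at each point of the unit ball. This proves the bound for values. If $d\kappa^2\ge1$, REINFORCE has squared error at most $1/n$.

Suppose $d\kappa^2<1$, so that $\eta<1$. Let $y$ be uniform on the unit ball and $v$ uniform on the unit sphere. The divergence theorem gives
$$g_\eta:=\mathbb E_y\nabla J(\theta_0+\eta y)=\frac d\eta\,\mathbb E_v\big[J(\theta_0+\eta v)\,v\big].$$
Write (3) as $\hat G=A+B$. Then $\mathbb EA=g_\eta$ by Lemma 2, and $\mathbb EB=\nabla J(\theta_0)-g_\eta$ by (1). So $\hat G$ is unbiased, without Assumption 3. The terms of $B$ are independent and have norm at most $6\eta$, so $\mathbb E\|B-\mathbb EB\|^2\le36\eta^2/n$.

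Let $D$ denote the target episodes. Given $D$, the vector $A$ is an average of $M$ i.i.d. terms. Since $\mathbb E\hat J^2\le31$ and $\eta^4=d\kappa^2$,
$$\mathbb E\|A-\mathbb E[A\mid D]\|^2\le\frac{31d^2}{\eta^2M}\le\frac{31\eta^2}{n}.$$
Let $e_D(v)=\mathbb E[\hat J(\theta_0+\eta v)\mid D]-J(\theta_0+\eta v)$. The coordinates of $\sqrt d\,v$ are orthonormal functions on the sphere. Bessel's inequality, followed by Jensen's inequality and Lemma 2, gives
$$\mathbb E\|\mathbb E[A\mid D]-g_\eta\|^2=\frac{d^2}{\eta^2}\,\mathbb E\big\|\mathbb E_v[e_D(v)v]\big\|^2\le\frac d{\eta^2}\,\mathbb E\,\mathbb E_v\,e_D(v)^2\le\frac{45\eta^2}{n}.$$
Therefore $\mathbb E\|\hat G-\nabla J(\theta_0)\|^2\le C\eta^2/n=C\sqrt d\,\kappa/n$. ∎

### B.2 Theorem 3

We use the normalized SPIDER recursion of Fang et al. (2018), restarted with our gradient estimator. Let $x=\min\{1,\sqrt d\,\kappa\}$, $q=\lceil\sqrt x/\varepsilon\rceil$, and $S=\lfloor48/\varepsilon^2\rfloor+1$. Since $x\ge\kappa$ and $\varepsilon\le\kappa^2$, we have $q\le2\sqrt x/\varepsilon$ and $x/\varepsilon^2\ge1/\kappa^2$.

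Start at $\theta_{\rm init}$ and maintain gradient estimates $g_k$ for at most $S$ steps. Stop if $\|g_k\|\le3\varepsilon/4$. Otherwise set $\theta_{k+1}=\theta_k+(\varepsilon/12)\,g_k/\|g_k\|$.

*Restarts.* At the first step and every $q$ steps thereafter, compute $C\log(1/\varepsilon)$ independent gradient estimates from Theorem 1, each with $Cx/\varepsilon^2$ episodes. Each is within $\varepsilon/24$ of the gradient with probability at least $3/4$. Let $g_k$ be one that lies within $\varepsilon/12$ of more than half of them. By Hoeffding's inequality, with probability at least $1-1/(6S)$ such an estimate exists and has error at most $\varepsilon/8$.

*Other steps.* Collect $B=\lceil Cq\log(1/\varepsilon)\rceil$ fresh episodes with $\pi_{\theta_k}$. Obtain $g_{k+1}$ by adding to $g_k$ the average of $\nabla Y_\tau(\theta_{k+1})-\nabla Y_\tau(\theta_k)$. By (1), the error added since the last restart is a martingale with at most $qB$ increments of norm at most $\varepsilon/B$. By (4), it stays below $\varepsilon/8$ except with probability $2e^{-B/(128q)}\le1/(6S)$.

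With probability at least $2/3$, every $g_k$ thus has error at most $\varepsilon/4$. Each step then increases $J$ by at least
$$\frac\varepsilon{12}\cdot\frac\varepsilon2-3\Big(\frac\varepsilon{12}\Big)^2=\frac{\varepsilon^2}{48}.$$
As $J\in[0,1]$, the method stops, and it stops at an $\varepsilon$-solution. The number of episodes is at most
$$SB+\lceil S/q\rceil\,Cx\,\varepsilon^{-2}\log(1/\varepsilon)\le C\sqrt x\,\varepsilon^{-3}\log(1/\varepsilon).$$
Each use of (3) needs $2nM$ replays, which is polynomial in $d$ and $1/\varepsilon$. ∎

### B.3 Theorem 2

If $d\kappa^2\ge1$, apply Theorem 3. Otherwise run Algorithm 1.

By Lemma 2, each estimate (2) has squared error at most $\zeta^2/4$. Each median is therefore within $\zeta$ of $J$ except with probability $e^{-k/8}$. By (1) and (4), each $\tilde g(\theta')$ is within $\zeta$ of $\nabla J(\theta')$ except with probability $2e^{-k/72}$. Each round's net is fixed before its data are drawn. A union bound over net points and rounds makes all these estimates accurate with probability at least $2/3$. Assume that they are.

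Every move increases $J$ by at least $\zeta$, so step 3 is reached within the allowed number of rounds. At that time $J\le J(\theta)+5\zeta$ on $\mathcal N$, and so $J\le J(\theta)+6\zeta$ on the ball.

Consequently $\theta'\mapsto J(\theta')-12\zeta\|\theta'-\theta\|^2$ attains its maximum over the ball at an interior point. That point has gradient norm $\|\nabla J\|\le24\zeta$ and value at least $J(\theta)$. The nearest net point has $\|\nabla J\|\le30\zeta$ and value at least $J(\theta)-\zeta$, so it passes both tests.

Conversely, any point that passes has $\|\nabla J\|\le32\zeta$ and value at least $J(\theta)-5\zeta\ge J(\theta_{\rm init})-5\zeta$. It is therefore an $\varepsilon$-solution. The cost is at most
$$Cd\log(1/\varepsilon)\big(\kappa^2\varepsilon^{-3}+\varepsilon^{-2}\big),$$
and $\varepsilon^{-2}\le\kappa^2\varepsilon^{-3}$. ∎

## Appendix C: Proof of the Lower Bounds in Theorem 1

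For $0<a<b$, fix a smooth nonincreasing function $\chi_{a,b}$ that equals $1$ on $(-\infty,a]$ and $0$ on $[b,\infty)$. The first two derivatives of $x\mapsto\chi_{a,b}(\|x\|)$ are bounded in operator norm, independently of the dimension.

### C.1 Two-step environments

All hard instances have $T=2$, no discounting, and a fixed initial state. The first action earns nothing and leads to a state $s$. The second action is $a=f(\theta,s)+\omega$, where $f$ is known and $\omega$ is standard logistic. It earns
$$\tfrac12+\tfrac1{2K}[a]_K,\qquad [a]_K:=\max\{-K,\min\{K,a\}\},\qquad K\ge1 .$$
The simulator has the same rewards, but always moves to a state with $f\equiv0$. A common action space for the two steps is obtained by taking a product, with unused components drawn from a uniform or logistic law.

The first two derivatives of the logistic log-density are bounded by $1$ and $1/2$. So the second step satisfies Assumption 2 whenever $\|\nabla f\|,\|\nabla^2f\|\le1/4$.

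**Lemma 3.** *Fix $\theta$ and write $f=f(\theta,s)$, where $s$ is the random target state. Then $1-\mathrm{Corr}^2(R^h,R^l)\le2\,\mathbb Ef^2$. If moreover $|f|\le\bar f\le K/2$, and $F$ is a constant with $|F|\le\bar f$, then*
$$1-\mathrm{Corr}^2(R^h,R^l)\le2\,\mathbb E(f-F)^2+16\bar f^2e^{-K/2},\qquad \big|2K(J-\tfrac12)-\mathbb Ef\big|\le2\bar fe^{-K/2}.$$

*Proof.* Let $\Delta=[\omega+f]_K-[\omega]_K$, which lies between $0$ and $f$. The variable $[\omega]_K$ has mean zero and variance at least $\mathbb P(|\omega|\ge1)>1/2$. Its best affine predictor from $[\omega+f]_K$ is at least as good as $[\omega+f]_K-F$. Hence
$$1-\mathrm{Corr}^2\le2\,\mathbb E(\Delta-F)^2 .$$
Taking $F=0$ gives the first claim. For the others, note that $2K(J-\frac12)=\mathbb E\Delta$, and that $\Delta=f$ unless $|\omega|>K/2$. The latter event has probability at most $2e^{-K/2}$. ∎

A *$\lambda$-hint* for $u\in\{\pm m^{-1/2}\}^m$ is a random $z\in\{\pm m^{-1/2}\}^m$ with independent coordinates and mean $\lambda u$. Consider one coordinate of $n$ independent hints, and let $P_+,P_-$ be its two possible laws. For $\lambda\le1/2$, their Kullback–Leibler divergence is $n\lambda\log\frac{1+\lambda}{1-\lambda}\le3n\lambda^2$. Pinsker's inequality gives
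$$\mathrm{TV}(P_+,P_-)\le2\lambda\sqrt n.\tag{5}$$

### C.2 The estimation instances

Take $\theta_0=0$, $K=1$, $\lambda=1/(4\sqrt n)$, and a trivial first action. Let $g(y)=\mathbb E[\omega+y]_1$. This function is odd, and $g'\ge c$ on $[-1,1]$.

*Gradients.* Let $u$ be uniform on $\{\pm d^{-1/2}\}^d$, and let the target state be a $\lambda$-hint $z$ for $u$. With $\eta^2=\min\{1,\sqrt d\,\kappa\}$, put
$$f(\theta,z)=c_0\,\eta\,\langle\theta,z\rangle\,\chi_{2,3}(\|\theta\|/\eta).$$
For a small absolute $c_0$, both derivatives of $f$ are bounded by $1/4$. Also, for every $\theta$ and $u$,
$$\mathbb Ef^2\le9c_0^2\eta^4(1/d+\lambda^2)\le18c_0^2\kappa^2 .$$
So Lemma 3 gives Assumption 3 if $c_0\le1/6$. The gradient to be estimated is $\nabla J(0)=\frac12g'(0)\,c_0\eta\lambda\,u$.

Whatever its actions, the learner obtains information about $u$ only through $n$ hints. These are independent across coordinates. By (5), any guess of a given sign of $u$ is wrong with probability at least $1/4$. Summing over coordinates, the average squared error is at least $\|\nabla J(0)\|^2/4\ge c\eta^2/n$.

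*Values.* Let the state be a $\lambda$-hint $z$ for a single uniform sign $u$, and put $f=\kappa z/2$. Lemma 3 gives Assumption 3, and $J=\frac12+\frac12\lambda u\,g(\kappa/2)$. The same argument gives squared error at least $c\kappa^2/n$. ∎

## Appendix D: Proof of the Lower Bound in Theorem 2

Let $m$ be the largest multiple of $20$ with $2m+1\le d$. If the constant in the hypothesis on $d$ is large enough, then $m\ge\max\{d/3,\,1600\log(1/\varepsilon)\}$. Let $Q$ be the power of two in $[\varepsilon^{-6},2\varepsilon^{-6})$, and set
$$\Lambda=10\log(1/\varepsilon),\quad L=C_0\Lambda,\quad\delta=C_1L^2\varepsilon,\quad H=\lfloor1/\delta\rfloor,\quad\lambda=\frac{\delta}{\sqrt{\min\{1,m\kappa^2\}}}.$$
The absolute constants $C_0,C_1\ge1$ are fixed below, and $\varepsilon_0$ is chosen last. Since $\kappa^2\ge\varepsilon$, we have $\varepsilon\le\delta\le\lambda\le\delta/\sqrt\varepsilon$. The right side tends to zero with $\varepsilon$.

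### D.1 Keys and passwords

**Lemma 4.** *There are a set $\mathcal C\subset\{\pm m^{-1/2}\}^m$ and a map $\mathrm{pw}:\mathcal C\to[Q]$ with the following properties.*

1. *Distinct points of $\mathcal C$ are more than $0.4$ apart.*
2. *If $u$ is uniform on $\mathcal C$ and $S$ is a set of at most $m/20$ coordinates, then $\mathrm{pw}(u)$ is uniform and independent of $u_S$.*

*Proof.* Let $G$ be a uniformly random $(m/2)\times m$ matrix over $\mathbb F_2$. Let $G_1$ consist of all but its last $\log_2Q\le m/10$ rows. At most $2^{0.29m}$ binary vectors have weight at most $m/20$; call them light.

Some nonzero message is mapped to a light vector with probability at most $2^{(0.5+0.29-1)m}$. Some nonzero light vector is orthogonal to all rows of $G_1$ with probability at most $2^{(0.29-0.4)m}$. The sum is below $1$, so we can fix $G$ for which neither happens.

Let $\mathcal C$ be the row space of $G$, written with entries $\pm m^{-1/2}$. Let $\mathrm{pw}$ return the last $\log_2Q$ bits of the message. Distances exceed $2/\sqrt{20}>0.4$. Any $m/20$ columns of $G_1$ are linearly independent, so $u_S$ is uniform given the password. ∎

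Fix a public $u_0\in\mathcal C$. Draw the hidden keys $u_1,\dots,u_H$ independently and uniformly from $\mathcal C$, and write $p_j=\mathrm{pw}(u_j)$.

### D.2 The landscape

Write $\theta=L\xi$ with $\xi=(t,x_0,x_1)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$, ignoring any remaining coordinates. We call $x_0,x_1$ the *registers*, and write $x_j$ for $x_{j\bmod2}$. The initial point is $\xi_{\rm init}=(0,u_0,0)$.

Let $\alpha(t)=\chi_{0.6,0.8}(|t|)$. Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-0.4,-0.2]$, and supported in $[-0.5,-0.1]$. Put $c_1=1/(16\|\beta'\|_\infty)\le1/160$, and define
$$\phi_j=\chi_{0.05,0.1}(\|x_j-u_j\|),\qquad\Psi=\chi_{2,3}(\|x_0\|)\,\chi_{2,3}(\|x_1\|),$$
$$W=\Psi\cdot\Big[1-\prod_{j=0}^H\big(1-\alpha(t-j)\phi_j\big)\Big],$$
$$V=1+\delta t+c_1\delta\sum_{j=1}^H\beta(t-j)\Big(\langle x_j,u_j\rangle-\tfrac12\|x_j\|^2\Big),\qquad F=WV.\tag{6}$$
Here $W$ cuts out a corridor, and $V$ makes its floor rise and tilt toward the next key.

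At each $t$, at most two factors in $W$ and one summand in $V$ are active. On the support of $W$ we have $|\langle x_j,u_j\rangle-\|x_j\|^2/2|\le8$. Hence $\frac12\le V\le3$ and $\partial_tV\ge\delta/2$ there. Also $F(\xi_{\rm init})=1$.

**Lemma 5.** *If $F(\xi)\ge1/2$ and $t\le H$, then $\|\nabla F(\xi)\|\ge c_1\delta/120$.*

*Proof.* The hypothesis gives $W\ge1/6$. If $\partial_tW\ge0$, then $\partial_tF\ge\delta/12$ and we are done.

Otherwise some $\alpha(t-i)$ has negative derivative. As $t\le H$, this forces $t\in(j-0.4,\,j-0.2)$ for some $1\le j\le H$. On this interval $\beta(t-j)=1$ and
$$W=\Psi\cdot\big[1-(1-\alpha(t-j+1)\phi_{j-1})(1-\phi_j)\big].$$
Since $\partial_tW<0$, we have $\phi_j<1$, and so $\|x_j-u_j\|>0.05$.

Move $x_j$ toward $u_j$ at unit speed. Then $\phi_j$ does not decrease, and $\phi_{j-1}$ is unchanged because it depends on the other register. The factor $\Psi$ does not decrease either, since $\langle x_j,u_j-x_j\rangle<0$ when $\|x_j\|\ge2$. So $W$ has nonnegative derivative in this direction. The derivative of $V$ is $c_1\delta\|x_j-u_j\|\ge c_1\delta/20$. Hence the derivative of $F$ is at least $c_1\delta/120$. ∎

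### D.3 Realizing the landscape

We use a two-step environment with $K=L$.

*First action.* The action is a pair of passwords, drawn independently, one for each register. A register with content $x$ emits $p\in[Q]$ with probability proportional to
$$\exp\Big(\Lambda\sum_{u\in\mathcal C:\ \mathrm{pw}(u)=p}\chi_{0.1,0.2}(\|x-u\|)\Big).$$
The bumps have disjoint supports by Lemma 4. As functions of $\theta$, the log-probabilities therefore have gradient $O(\Lambda/L)$ and Hessian $O(\Lambda^2/L^2)$. So this step satisfies Assumption 2 for large $C_0$. If $\|x-u\|\le0.1$ for some $u\in\mathcal C$, the register emits $\mathrm{pw}(u)$ except with probability $Qe^{-\Lambda}\le2\varepsilon^4$.

*Target transition.* On receiving $(p,p')$, the target forms $I=\{j:p_j\in\{p,p'\}\}$. It moves to the state $s=(I,v_0,\dots,v_H)$, where

- $v_j=u_j$ if $j\in I$;
- $v_j=z/\lambda$, for a fresh $\lambda$-hint $z$ for $u_j$, if $j\notin I$ and $j-1\in I$;
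- $v_j=0$ otherwise.

The simulator always moves to the state with $I=\emptyset$ and all $v_j=0$.

*Second action.* For any state with all $\|v_j\|\le1/\lambda$, define $F_s=W_sV_s$ by (6), with each $u_j$ replaced by $v_j$ and the product restricted to $j\in I$. Put $f(\theta,s)=F_s(\theta/L)$. This vanishes when $I=\emptyset$.

Since $\delta\|v_j\|\le1$ and $\delta H\le1$, the functions $F_s$ and $F$ and their first two derivatives are bounded by an absolute constant $\bar f$. For large $C_0$, Assumption 2 holds and $\bar f\le L/2$. The policy class, the simulator and $\theta_{\rm init}$ do not depend on the hidden keys.

*Correlation.* Fix the keys and $\xi$, and let $A=\{j:\alpha(t-j)\phi_j>0\}$. This set has at most two elements, and $A\subset I$ with probability at least $1-4\varepsilon^4$. Condition on a first action for which $A\subset I$. Then $W_s(\xi)=W(\xi)$.

If $W(\xi)=0$, or if no summand of $V$ is active, then $f=F(\xi)$. Otherwise let $j$ be the index with $\beta(t-j)\ne0$. Then $A$ is a nonempty subset of $\{j-1,j\}$, so $v_j$ is either $u_j$ or a rescaled hint. In both cases $v_j$ has mean $u_j$, and $\langle x_j,v_j\rangle$ has variance at most $9/(\lambda^2m)$.

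Since $\delta^2/(\lambda^2m)\le\kappa^2$, removing the conditioning gives
$$|\mathbb Ef-F(\xi)|\le C\varepsilon^4,\qquad\mathbb E(f-F(\xi))^2\le9c_1^2\kappa^2+C\varepsilon^4 .$$
We have $e^{-L/2}\le\varepsilon^5$ and $\varepsilon\le\kappa^2$. Lemma 3 therefore yields $1-\mathrm{Corr}^2\le18c_1^2\kappa^2+C\varepsilon^4\le\kappa^2$. Thus Assumption 3 holds for every choice of keys.

*Solutions reveal the last password.* By Lemma 3, the function
$$E(\theta)=J(\theta)-\tfrac12-\frac{F(\theta/L)}{2L}$$
satisfies $|E|\le C\varepsilon^4$ everywhere. Its gradient is $C$-Lipschitz, so a difference quotient with step $\varepsilon^2$ gives $\|\nabla E\|\le C\varepsilon^2$.

For small $\varepsilon_0$, every $\varepsilon$-solution therefore has $F\ge1/2$ and $\|\nabla F\|\le3L^2\varepsilon$. Take $C_1=480/c_1$, so that $c_1\delta/120=4L^2\varepsilon$. Lemma 5 then forces $t>H$. In that range, $W>0$ requires $\|x_H-u_H\|<0.1$. So the point of $\mathcal C$ nearest to $x_H$ is $u_H$, and the solution determines $p_H$.

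### D.4 Opening the locks takes many episodes

Let $n_0=\lfloor(80\lambda)^{-2}\rfloor$, and consider a learner that uses at most $N\le Hn_0/2$ episodes. Note that $N+1\le\varepsilon^{-3}$. Append one further episode, in which the learner submits the password decoded from its output. If it found an $\varepsilon$-solution, it then submits $p_H$.

For $1\le j\le H$, let $B_j$ be the event that $p_j$ is submitted, and that at most $n_0$ hints for $u_j$ were issued before its first submission. We claim that
$$\mathbb P(B_j)\le\frac{2(N+1)}{Q}+e^{-m/800}.\tag{7}$$

To prove this, draw all hints in advance, and consider the first $n_0$ hints for $u_j$. By (5), the two possible laws of each coordinate are within total variation $1/40$. They can thus be written as $P_\pm=\frac{39}{40}P_0+\frac1{40}P'_\pm$ with a common $P_0$. Consequently these hints can be generated from $(S,(u_j)_S)$ and independent randomness. Here $S$ is independent of the keys and contains each coordinate independently with probability $1/40$. Hoeffding's inequality gives $\mathbb P(|S|>m/20)\le e^{-m/800}$.

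Condition on a set $S$ with $|S|\le m/20$, on $(u_j)_S$, on these $n_0$ hints, on all other keys and their hints, and on the learner's randomness. By Lemma 4, $p_j$ is still uniform.

Now run the learner against a modified target that never places $j$ in $I$ and that halts when hint number $n_0+1$ for $u_j$ is due. This run is determined by the conditioned variables. It submits a fixed list of at most $2(N+1)$ passwords. On $B_j$, the true and modified runs agree up to and including the first submission of $p_j$, so $p_j$ is on the list. This proves (7).

Since $H\le1/\varepsilon$, the probability that some $B_j$ occurs, or that two of $p_0,\dots,p_H$ coincide, is at most
$$H\Big(\frac{2(N+1)}Q+e^{-m/800}\Big)+\frac{(H+1)^2}{Q}\le2\varepsilon^2+\varepsilon+4\varepsilon^4<\frac13 .$$

Suppose that none of these events occurs and that $p_H$ is submitted. Then more than $n_0$ hints for $u_H$ were issued earlier. So $p_{H-1}$ was submitted in more than $n_0$ of the first $N$ episodes. By downward induction, the same holds for each of $p_{H-1},\dots,p_0$. These passwords are distinct and an episode submits at most two, so $2N>Hn_0$. This contradicts the choice of $N$.

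The learner therefore succeeds with probability below $1/3$ on average over the keys, and hence on some instance. We conclude that
$$N(\varepsilon,\rho,d)>\frac{Hn_0}{2}\ge\frac{c\min\{1,m\kappa^2\}}{\delta^3}\ge\frac{c\min\{1,d\kappa^2\}}{\varepsilon^3\log^6(1/\varepsilon)}.\qquad∎$$

## Appendix E: Proof of Proposition 1

Take any of the hard families above with $\kappa=1$, and add an independent component to the first action. This component equals *play* with probability $1/2$. Otherwise it is uniform on $M$ distinct *quit* symbols. Its law does not depend on $\theta$, and the coupling makes it the same in both environments.

After *play*, the episode proceeds as before. After *quit*, both environments move to a state where $f\equiv0$ and the reward is $1$. Assumptions 1 and 2 are preserved.

In either environment $G_0=G_1=R$, so
$$X=-\tfrac12(\log M)\,\mathbf 1\{\text{quit}\}+Z,\qquad Z=\tfrac R2\,(\ell-\log2),$$
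where $\ell$ is the total log-density of the original action components. The second moment of $Z$ is bounded uniformly in $\theta$, $M$ and the hidden parameters. Indeed, password probabilities are bounded below, and the logistic log-density is square integrable.

The first term of $X$ is common to the two environments and has variance $(\log M)^2/16$. Hence $\mathrm{Corr}_\theta(X^h,X^l)\to1$ uniformly as $M\to\infty$. Fix $M$ for which it is at least $\rho$.

The new objective is $(1+J)/2$, and a new episode can be generated from at most one original episode. A new estimator with squared error $r$ thus gives an original estimator with squared error $4r$. Likewise, a new $\varepsilon$-solution is an original $2\varepsilon$-solution. The lower bounds for $\kappa=1$ carry over. ∎
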